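# Matching the Optimum of Euclidean $k$-Median with Extra Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Euclidean $k$-median problem asks for $k$ centers that minimize the total distance from the input points to their nearest centers. The $k$-means problem uses squared distances. Assuming the Unique Games Conjecture (UGC), Bhattacharya, Goyal and Jaiswal showed that these problems have no approximation scheme even with $\beta k$ centers, for $\beta<1.015$ and $\beta<1.28$ respectively. Their instances are the incidence vectors of the edges of a graph. We ask how many centers make this hardness disappear entirely, so that an efficient algorithm pays no more than the optimum with $k$ centers.

We show that $2k+1$ centers suffice for both objectives, and that the hardness persists for every $\beta<2$. More generally, on linear $r$-uniform hypergraphs, $rk+1$ centers match the optimum, while $\beta k$ centers with $\beta<r$ do not allow an approximation scheme. Finally, we show that a constant multiple of $k$ centers matches the optimum on all integer point sets of bounded diameter, in any dimension.

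## 1 Introduction

We treat the two objectives together.

**Definition 1.1 ($k$-median and $k$-means).** Let $z\in\{1,2\}$. Given a finite $\mathcal X\subset\mathbb R^d$ and an integer $k\ge1$, find a set $C\subset\mathbb R^d$ of at most $k$ centers minimizing
$$\Phi(C,\mathcal X)=\sum_{x\in\mathcal X}\min_{\mu\in C}\|x-\mu\|^z .$$
The minimum is denoted by $OPT(\mathcal X,k)$. The case $z=1$ is $k$-median, and $z=2$ is $k$-means.

Both problems are hard to approximate within some constant factor [ACKS15, BGJ20, CKL22]. A standard relaxation gives the algorithm more centers than the solution it competes with.

**Definition 1.2 ($(\alpha,\beta)$-approximation).** An $(\alpha,\beta)$-approximation algorithm runs in polynomial time and returns at most $\beta k$ centers of cost at most $\alpha\cdot OPT(\mathcal X,k)$.

For $k$-means, a $(1+\varepsilon,O(\log(1/\varepsilon)))$-approximation is known [MMSW15]. Bhattacharya, Goyal and Jaiswal [BGJ20] proved under UGC that $\alpha$ cannot approach $1$ when $\beta<1.015$ for $k$-median, or when $\beta<1.28$ for $k$-means. To our knowledge, these are the best published bounds of this kind.

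Their instances belong to the following family. A hypergraph is *$r$-uniform* if every edge has $r$ vertices, and *linear* if any two edges share at most one vertex. For $r=2$, these are the simple graphs.

**Definition 1.3 (Hypergraph instance).** For a hypergraph $H=(V,E)$, let $\mathcal X(H)=\{x_e: e\in E\}$, where $x_e\in\{0,1\}^V$ is the indicator vector of $e$.

On such an instance, every additional center saves a definite amount. Enough centers might therefore make up for all of an algorithm's errors. This suggests the following question.

> *How many centers does an efficient algorithm need on these instances in order to pay at most $OPT(\mathcal X,k)$?*

The next two theorems answer it.

**Theorem 1 (Main Theorem).** *There is a deterministic polynomial-time algorithm that, given $r\ge2$, a linear $r$-uniform hypergraph $H$ and an integer $k$, returns at most $rk+1$ centers $C$ with*
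$$\Phi(C,\mathcal X(H))\le OPT(\mathcal X(H),k).$$
*The same centers work for $k$-median and for $k$-means.*

**Theorem 2.** *Assume UGC. For every $r\ge 2$ and $1<\beta<r$, there is an $\varepsilon>0$ such that $(1+\varepsilon,\beta)$-approximation of either objective is NP-hard on the instances $\mathcal X(H)$ with $H$ linear and $r$-uniform. The reduction is randomized for $r\ge3$. For $r=2$ it is deterministic, and $H$ is triangle-free and of bounded degree.*

**Corollary 2.1.** *Assume UGC and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and let $\beta\ge1$. On linear $r$-uniform instances, either objective has a randomized $(1+\varepsilon,\beta)$-approximation for every $\varepsilon>0$ if and only if $\beta\ge r$.*

Thus both $1.015$ and $1.28$ can be replaced by $2$, and graph instances can give nothing larger. Letting $r$ grow also answers the two closing questions of [BGJ20]. Hardness holds with $2k$ or more centers, and no constant $\beta$ gives an approximation scheme on all Euclidean inputs. A recent preprint [Ope26] announces a proof of UGC, but we keep the assumption explicit.

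Matching the optimum with $O(k)$ centers does not depend on linearity.

**Theorem 3.** *For every fixed integer $r\ge2$ there is a constant $\beta(r)$ such that both objectives have a deterministic $(1,\beta(r))$-approximation on multisets $\mathcal X\subset\mathbb Z^d$ with $\|x\|^2\le r$ for all $x\in\mathcal X$. One can take $\beta(r)=(1+o(1))\binom r{\lfloor r/2\rfloor}$ as $r\to\infty$.*

This covers all binary vectors with at most $r$ ones. After a translation, it covers every integer point set of squared diameter at most $r$.

### 1.1 Related Work

Awasthi *et al.* [ACKS15] used the graph instances to prove APX-hardness of $k$-means. Cohen-Addad, Karthik and Lee [CKL22] used hypergraph instances with many more points than centers. They obtained hardness factors of $1.06$ for $k$-means and $1.015$ for $k$-median with exactly $k$ centers, and larger factors under a coverage hypothesis.

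The algorithms of Makarychev *et al.* [MMSW15] and of Hsu and Telgarsky [HT16] use more and more centers as $\varepsilon\to0$. Bandyapadhyay and Varadarajan [BV15] give a $(1+\varepsilon,1+\varepsilon)$-approximation for $k$-means in fixed dimension. The closest result we know with ratio exactly one is by Chrobak *et al.* [CKNY08]. They match the optimum of $k$-median with $n$ clients and a given finite set of facilities by opening $O(k\log n)$ facilities.

Several of our tools are borrowed. Lemma 6 is the pipage rounding of Ageev and Sviridenko [AS04]. Lemma 9 is a coverage version of the hardness of hypergraph vertex cover [KR08, BK10], combined with the random blow-up of [CKL21, GS20], and we claim no novelty for it. Sampling centers from a linear program, as in Section 6, goes back to Lin and Vitter [LV92].

### 1.2 Comparison with [BGJ20] and Technical Contribution

The factor $2$ suggests the usual approximation algorithm for vertex cover. That algorithm deals with stars, whereas an optimal cluster need not resemble a star. For example, in $k$-means the centroid of $K_{s,s}$ saves $2s$ compared with a center at the origin, while a center at a vertex saves only $s$. So one can lose a factor of two by passing from clusters to vertices, and another by choosing the vertices approximately.

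Our main inequality, Lemma 7, shows that these losses never multiply. We turn an arbitrary center $\mu$ into the probability vector $p_v=\mu_v^2/\|\mu\|^2$, and bound $\|x_e-\mu\|^2$ from below by a sum of two terms. The first term bounds the probability that $e$ is missed when $rp$ is rounded. The second falls short of $r-1$, but the total shortfall over a cluster is at most what $r$ centers save by moving to centroids.

The lower bounds on the $1$-median cost in [BGJ20] come from decomposing a graph into small subgraphs. Here one inequality handles every cluster, both objectives and all $r$. The same vector $p$ also gives a short soundness proof for Theorem 2.

## 2 Useful Facts and Inequalities

Throughout, $z\in\{1,2\}$ and $r\ge2$. We write
$$b=(r-1)^{z/2},\qquad c=r^{z/2}-(r-1)^{z/2},$$
so that $b\ge1\ge c>0$. Projecting a center onto the convex hull of its cluster increases no distance to the cluster. We therefore always take optimal centers in that hull.

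**Fact 1.** *If $a\ge1$ points have pairwise squared distances at most $2\ell$, their cost with respect to their centroid is at most $\ell^{z/2}(a-z/2)$.*

*Proof.* The squared distances to the centroid sum to at most $\frac1a\binom a2 2\ell=\ell(a-1)$. By Cauchy–Schwarz, the distances sum to at most $\sqrt{\ell a(a-1)}\le\sqrt\ell\,(a-1/2)$. ∎

**Fact 2.** *If $0\le a\le r-1$ and $0\le s\le1$, then $(a+s)^{z/2}\ge a^{z/2}+cs$.*

*Proof.* By concavity, $(a+s)^{z/2}-a^{z/2}\ge(r-1+s)^{z/2}-b\ge cs$. ∎

**Lemma 4.** *Let $\lambda\ge1$, $0<t\le1$ and $0<y\le\lambda t$. Then*
$$y\le(1-t)\bigl(1-(1-t)^\lambda\bigr)+\frac{y^2}{1-t^2+y^2/\lambda}.$$

*Proof.* The right side is nondecreasing in $\lambda$, so we may assume $\lambda=\max\{1,y/t\}$.

*Case 1: $\lambda=1$ and $y\le t$.* After clearing the denominator, we must show that
$$(y-t+t^2)(1-t^2+y^2)-y^2=(t-y)\bigl[(t+y)(1-t^2+t-y)-1\bigr]$$
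is at most zero. The two factors inside the bracket are nonnegative and sum to $1+2t-t^2\le2$. Hence their product is at most $1$.

*Case 2: $y=\lambda t$.* For $t<1$, Bernoulli's inequality gives $(1-t)^{-\lambda}\ge1+\lambda t/(1-t)$. Therefore
$$1-(1-t)^\lambda\ge\frac{\lambda t}{1+(\lambda-1)t},$$
which also holds for $t=1$. Since $t^2\le t$, the right side of the claim is at least
$$\frac{(1-t)\lambda t}{1+(\lambda-1)t}+\frac{\lambda^2t^2}{1+(\lambda-1)t}=\lambda t=y. \qquad∎$$

## 3 Matching the Optimum on Linear Hypergraphs

Let $H=(V,E)$ be linear and $r$-uniform with $m$ edges, and let $\mathcal X=\mathcal X(H)$. For $F\subseteq E$, let $\Phi^*(F)$ be the optimal cost of serving $\{x_e:e\in F\}$ with one center. For $p\in\mathbb R^V$, write $p(e)=\sum_{v\in e}p_v$.

The algorithm rests on the following bound, whose proof is deferred to Section 4.

**Lemma 5.** *For every nonempty $F\subseteq E$ there is a probability vector $p$ on $V$ such that*
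$$\Phi^*(F)\ge b\Bigl(|F|-\frac{rz}2\Bigr)+c\sum_{e\in F}(1-p(e))^r .$$

Consider the convex function
$$\Psi(p)=\sum_{e\in E}\max\{0,1-p(e)\}^r,$$
and let $\Psi^*$ be its minimum over $p\ge0$ with $\sum_vp_v\le k$. Apply Lemma 5 to each cluster of an optimal solution, and add the resulting vectors. The sum is feasible, and each term of $\Psi$ is nonincreasing in $p$. Hence
$$OPT(\mathcal X,k)\ge b\Bigl(m-\frac{rkz}{2}\Bigr)+c\,\Psi^*. \tag{1}$$

We say that a set of vertices *misses* an edge if it is disjoint from that edge.

**Lemma 6.** *Given a rational $p\ge0$ with $\sum_vp_v\le k$, one can find in polynomial time a set of at most $rk$ vertices that misses at most $\Psi(p)$ edges.*

*Proof.* Let $w_v=\min\{1,rp_v\}$ and $Q(w)=\sum_e\prod_{v\in e}(1-w_v)$. The term of $e$ is zero if some $v\in e$ has $w_v=1$. Otherwise it is at most $(1-p(e))^r$, by the AM–GM inequality. Thus $Q(w)\le\Psi(p)$.

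Suppose two coordinates of $w$ are fractional. Along the line on which they vary with their sum fixed, $Q$ is concave. So we can move along this line until one of them reaches $0$ or $1$, without increasing $Q$. Repeat this, and round up the last fractional coordinate if there is one. The final vector has at most $rk$ ones, and its $Q$-value is the number of missed edges. ∎

*Proof of Theorem 1.* If $m\le rk+1$, open every point. Otherwise run the following procedure, which does not depend on $z$.

> **Match$(H,k)$**
>
> 1. By convex programming, find a feasible rational $p$ with $\Psi(p)\le\Psi^*+1/2$.
> 2. Apply Lemma 6 to obtain a vertex set $T$.
> 3. Assign each edge that meets $T$ to one of its vertices in $T$. This gives at most $rk$ groups. Put the missed edges in one further group.
> 4. Split groups arbitrarily until there are exactly $rk+1$ nonempty groups.
> 5. Return the centroids of the groups.

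Fact 1 applies with $\ell=r-1$ to a group of edges sharing a vertex, and with $\ell=r$ to a group of missed edges. At most $\Psi^*+1/2$ edges are missed, so the total cost is at most
$$bm+c\Bigl(\Psi^*+\frac12\Bigr)-(rk+1)\frac{bz}2 .$$
Since $c\le bz$, this is at most the right side of (1). ∎

*Proof of Corollary 2.1, given Theorem 2.* It remains to give an algorithm for $\beta=r$. We may assume $m>rk$. Take the $rk+1$ groups above and close the center of the smallest one. All centers lie in the convex hull of $\mathcal X$, so the cost rises by at most $(2r)^{z/2}m/(rk)$.

Distinct points are at distance at least $\sqrt{2(r-1)}$. In every cluster, all points but one therefore pay at least $((r-1)/2)^{z/2}$. This gives $OPT(\mathcal X,k)\ge((r-1)/2)^{z/2}m/2$, so the ratio is at most $1+8/k$. When $k<8/\varepsilon$, use instead the approximation scheme for fixed $k$ from [KSS10]. ∎

## 4 The Cost of an Arbitrary Cluster

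Fix a nonempty $F\subseteq E$ and an optimal center $\mu$ in the convex hull of its points. Then $\mu\ge0$, and $\mu$ has at least two nonzero coordinates. Put $p_v=\mu_v^2/\|\mu\|^2$. For $e\in F$, define
$$t_e=p(e),\qquad y_e=\sum_{u\ne v\in e}\sqrt{p_up_v},\qquad \pi_e=\sum_{u\neq v\in e}p_up_v,\qquad\kappa_e=\frac{\pi_e}{1-\sum_{v\in V}p_v^2}.$$
The sums defining $y_e$ and $\pi_e$ run over ordered pairs.

The distance from $x_e$ to $\mu$ is at least its distance to the line spanned by $\mu$. Hence
$$\|x_e-\mu\|^2\ge r-\Bigl(\sum_{v\in e}\sqrt{p_v}\Bigr)^2=r-t_e-y_e. \tag{2}$$
Cauchy–Schwarz gives
$$y_e\le(r-1)t_e\qquad\text{and}\qquad y_e^2\le r(r-1)\pi_e. \tag{3}$$
Finally, $\kappa_e$ is the probability that two independent samples from $p$, conditioned on being distinct, both lie in $e$. By linearity these events are disjoint for different edges, so
$$\sum_{e\in F}\pi_e\le\sum_{e\in F}\kappa_e\le1. \tag{4}$$

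**Lemma 7.** *For every $e\in F$,*
$$\|x_e-\mu\|^2\ge(1-t_e)^r+(r-1)(1-\kappa_e)^r .$$

*Proof.* We drop the subscript $e$. By (2), it suffices to show that
$$y\le(1-t)\bigl(1-(1-t)^{r-1}\bigr)+(r-1)\bigl(1-(1-\kappa)^r\bigr). \tag{5}$$
This is clear if $y=0$, so let $y>0$. Since $\sum_{v\in V}p_v^2\ge t^2-\pi$, we have $1-\kappa\le(1-t^2)/(1-t^2+\pi)$. Bernoulli's inequality and (3) then give
$$(1-\kappa)^r\le\frac{1-t^2}{1-t^2+r\pi}\le\frac{1-t^2}{1-t^2+y^2/(r-1)}.$$
Consequently,
$$(r-1)\bigl(1-(1-\kappa)^r\bigr)\ge\frac{y^2}{1-t^2+y^2/(r-1)}.$$
Now (5) follows from Lemma 4 with $\lambda=r-1$, whose hypothesis holds by (3). ∎

*Proof of Lemma 5.* Apply Lemma 7, then Fact 2, and then Bernoulli's inequality with exponent $rz/2\ge1$:
$$\|x_e-\mu\|^z\ge b(1-\kappa_e)^{rz/2}+c(1-t_e)^r\ge b\Bigl(1-\frac{rz}2\kappa_e\Bigr)+c(1-t_e)^r .$$
Sum over $e\in F$ and use (4). ∎

The hardness proof needs a second bound, which is useful for large clusters. Let $\Delta(F)$ be the maximum degree of $F$.

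**Lemma 8.** $\ \Phi^*(F)\ge b|F|+c\bigl(|F|-\Delta(F)\bigr)-r\sqrt{|F|}$.

*Proof.* We first claim that $\|x_e-\mu\|^z\ge(r-t_e)^{z/2}-y_e$. For $z=2$ this is (2). For $z=1$ it follows from (2) by factoring the difference of squares, because $r-t_e\ge1$. Fact 2 now gives
$$\|x_e-\mu\|^z\ge b+c(1-t_e)-y_e .$$
The sum $\sum_{e\in F}t_e$ is a weighted average of degrees, so it is at most $\Delta(F)$. By (3) and (4), $\sum_ey_e^2\le r^2$. Hence $\sum_ey_e\le r\sqrt{|F|}$. ∎

## 5 Bi-criteria Hardness of Approximation

We now prove Theorem 2. Let $\mathrm{miss}(K)$ be the least number of edges of $H$ missed by a set of at most $K$ vertices. We start from the following covering problem, whose hardness is proved in Section 5.3.

**Lemma 9.** *Assume UGC and let $1<\beta<r$. There is a $\gamma>0$ such that the following holds for every $\zeta>0$. Given a linear $r$-uniform $H$ with $m$ edges and an integer $k$ with $\beta k\le\zeta^2m$, it is NP-hard to distinguish between these cases:*

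- *Yes: $\mathrm{miss}(k)\le\zeta m$.*
- *No: $\mathrm{miss}(\beta k)\ge\gamma m$.*

*The reduction is randomized for $r\ge3$. For $r=2$ it is deterministic, and $H$ is triangle-free and of bounded degree.*

We take $\zeta=c\gamma/(4r)$ and output the instance $(\mathcal X,k)$ with $\mathcal X=\mathcal X(H)$.

### 5.1 Completeness

In the Yes case, open the unit vectors of $k$ vertices that miss at most $\zeta m$ edges. An edge containing one of these vertices pays $b$. A missed edge pays $(r+1)^{z/2}\le b+2$. Thus
$$OPT(\mathcal X,k)\le(b+2\zeta)m\le(b+c\gamma/4)\,m .$$

### 5.2 Soundness

In the No case, consider any clustering $F_1,\dots,F_K$ with $K\le\beta k$. Choose a vertex of maximum degree in each cluster. These vertices miss at most $\sum_i(|F_i|-\Delta(F_i))$ edges, so this sum is at least $\gamma m$. By Lemma 8 and Cauchy–Schwarz, the cost is at least
$$bm+c\gamma m-r\sqrt{Km}\ge(b+c\gamma-r\zeta)m=(b+3c\gamma/4)\,m .$$
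The two bounds differ by a constant factor greater than one. This proves Theorem 2.

### 5.3 Hardness of the Covering Problem

#### 5.3.1 Case: $r=2$

Fix $\delta>0$ with $\beta<2-\delta$. Under UGC there is a constant $D$ for which the following is NP-hard ([AKS11, ACKS15]; see [BGJ20, Section 3]). Given a triangle-free graph $G$ of maximum degree at most $D$ and an integer $k_0$, decide whether its vertex cover number is at most $k_0$ or at least $(2-\delta)k_0$. If $G$ has $m_0$ edges, we may assume $k_0\le m_0\le Dk_0$, since otherwise the answer is evident.

Let $s=\lceil\beta/\zeta^2\rceil$. Form $H$ by replacing each vertex with $s$ copies and each edge with $K_{s,s}$, and put $k=sk_0$. Then $H$ is triangle-free and of bounded degree, $m=s^2m_0$, and $\beta k\le\zeta^2m$. In the Yes case, $\mathrm{miss}(k)=0$.

In the No case, let $T$ be a set of at most $\beta k$ vertices. Choose one copy of each vertex independently and uniformly. The chosen vertices span a copy of $G$, and on average at most $\beta k_0$ of them lie in $T$. So $T$ misses at least $(2-\delta-\beta)k_0$ edges of this copy on average. Each edge of $H$ lies in the copy with probability $1/s^2$. Hence $T$ misses at least $\gamma m$ edges of $H$, where $\gamma=(2-\delta-\beta)/D$.

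#### 5.3.2 Case: $r\ge3$

For $f:[q]^L\to[0,1]$ with Efron–Stein decomposition $\sum_Sf_S$ under the uniform measure, let
$$\mathrm{Inf}^{\le D}_i(f)=\sum_{S\ni i,\ |S|\le D}\|f_S\|_2^2 .$$
These influences are convex in $f$, are at most $1$, and sum to at most $D$. We use the following consequence of Mossel's theorem [Mos10, Theorem 1.14, Proposition 1.15 and Lemma 2.9].

**Fact 3.** *Let $\mathcal D$ be a distribution on $[q]^r$ with uniform marginals. Suppose that for every split of the coordinates into two nonempty groups, the bipartite graph formed by the support of $\mathcal D$ is connected. Then for every $\delta>0$ there are $\gamma_0,\tau,D>0$, independent of $L$, with the following property. If $f:[q]^L\to[0,1]$ has mean at least $\delta$ and $\mathrm{Inf}_i^{\le D}(f)\le\tau$ for all $i$, then*
$$\mathbb E_{(\omega_1,\dots,\omega_r)\sim\mathcal D^{\otimes L}}\prod_{j=1}^rf(\omega_j)\ge\gamma_0 .$$

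Choose a rational $\theta=h/q$ with $1/r<\theta<1/\beta$, and define $\mathcal D$ as follows. Mark one uniformly random position, and mark each other position independently with probability $(r\theta-1)/(r-1)$. Give the marked positions independent uniform values in $[h]$, and the others independent uniform values in $[q]\setminus[h]$.

The marginals of $\mathcal D$ are uniform, and its support consists of all tuples with an entry in $[h]$. The connectivity condition holds because the all-ones tuple on either side is adjacent to everything on the other side. Apply Fact 3 with $\delta=(1-\beta\theta)/2$, and put $\gamma=\delta\gamma_0/4$.

**A distribution on tuples.** Let $\xi>0$ be a sufficiently small constant. A unique game is a bipartite graph on $U\cup W$ with a permutation $\sigma_{uw}$ of $[L]$ on each edge. A labeling $\ell$ satisfies the edge if $\sigma_{uw}(\ell(w))=\ell(u)$. UGC states that, for some constant $L$, it is NP-hard to tell whether the best labeling satisfies at least a $1-\xi$ fraction of the edges or at most a $\xi$ fraction. We may assume that all vertices of $W$ have the same degree [KR08].

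Let $V_0=W\times[q]^L$. Draw $u\in U$ with probability proportional to its degree, independent random neighbors $w_1,\dots,w_r$ of $u$, and $(\omega_1,\dots,\omega_r)\sim\mathcal D^{\otimes L}$. Output the tuple $(v_1,\dots,v_r)$ with $v_j=(w_j,\omega_j\circ\sigma_{uw_j})$.

In the Yes case, the set $\{(w,\omega):\omega(\ell(w))\le h\}$ has size $\theta|V_0|$. It meets the tuple whenever all $r$ sampled edges are satisfied. So it misses the tuple with probability at most $r\xi$.

In the No case, we claim that every $g:V_0\to[0,1]$ of mean at least $2\delta$ satisfies
$$\mathbb E\prod_jg(v_j)\ge2\gamma. \tag{6}$$
Let $f_u(\omega)=\mathbb E_{w\sim u}\,g(w,\omega\circ\sigma_{uw})$. The left side of (6) equals $\mathbb E_u\mathbb E\prod_jf_u(\omega_j)$. With probability at least $\delta$ over $u$, the function $f_u$ has mean at least $\delta$. If (6) fails, Fact 3 shows that, with probability at least $\delta/2$, some $i$ has $\mathrm{Inf}_i^{\le D}(f_u)>\tau$. Label each such $u$ by such an $i$.

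By convexity, for at least a $\tau/2$ fraction of the neighbors $w$ of this $u$, the coordinate $\sigma_{uw}^{-1}(i)$ has influence at least $\tau/2$ on $g(w,\cdot)$. Each $w$ has at most $2D/\tau$ coordinates of that influence, and we label it by a random one. In expectation this satisfies at least a $\delta\tau^2/(8D)$ fraction of the edges. For small $\xi$ this is a contradiction, which proves (6).

**A linear hypergraph.** Let $s=|V_0|^2$, $V=V_0\times[s]$ and $k=\theta|V|$. Draw $m'=\lceil\xi^{-2}\rceil|V|$ independent tuples, and attach an independent uniform index in $[s]$ to every entry.

A set $T\subseteq V$ misses one such tuple with probability $\mathbb E\prod_jg(v_j)$, where $g(v)$ is the fraction of copies of $v$ outside $T$. If $|T|\le\beta k$, then $g$ has mean at least $2\delta$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every $T$ misses a fraction of the tuples that is within $\xi$ of its expectation.

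Delete every tuple that repeats a vertex or shares two vertices with another tuple. The expected fraction deleted is at most $r^2/s+m'r^4/s^2=o(1)$. So with probability $1-o(1)$, the remaining tuples form a linear $r$-uniform hypergraph with $m\ge(1-\xi)m'$ edges.

For $\xi\le1/2$ we then have $\beta k\le|V|\le2\xi^2m$. In the Yes case, $\mathrm{miss}(k)\le2(r+1)\xi m$. In the No case, $\mathrm{miss}(\beta k)\ge(2\gamma-2\xi)m$. Taking $\xi$ small enough completes the proof of Lemma 9. ∎

## 6 Matching the Optimum on Short Integer Vectors

We now prove Theorem 3. Every input point satisfies $\|x\|_1\le\|x\|^2\le r$. In this section we use the constants
$$R=9r^2,\qquad J=4R^5,\qquad B=5R^6,\qquad \eta=\frac1{32R^5},\qquad M=\frac{R^3}{\eta^2}.$$
The algorithm opens two kinds of centers.

- A *core* of $x$ is a vector obtained from $x$ by setting some coordinates to zero. If $s$ is a core of $x$, then $\|x-s\|^2=\|x\|^2-\|s\|^2$.
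- A *grid center* is a vector in $\frac1M\mathbb Z^d$ of $\ell_1$-norm at most $2r$. There are at most $(2d+1)^{2rM}$ of these.

A point may use one of its own cores at the usual cost, or any grid center at the usual cost plus a *surcharge* $\eta$. The surcharge will pay for errors in rounding.

All squared distances between points and centers below are at most $R$. Moving a center by $\delta$ therefore changes the cost of a point by at most $R\delta$. We also have
$$a^{z/2}-a'^{\,z/2}\ge(a-a')/R\qquad\text{for }0\le a'\le a\le R. \tag{7}$$

### 6.1 Replacing an Optimal Center

**Lemma 10.** *Every cluster can be served by one core and at most $B$ grid centers so that its total cost, including surcharges, is at most its optimal one-center cost.*

*Proof.* Let $\mu$ be an optimal center in the convex hull, so that $\|\mu\|_1\le r$. Let $x$ be a uniformly random point of the cluster. Let $s_i$ be a most frequent value of $x_i$, and let $q_i=\Pr[x_i\ne s_i]$.

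*Case 1: some $q_i>R/J$.* Replace $\mu$ by the $2r+1$ vectors obtained by resetting coordinate $i$ to each integer in $[-r,r]$. The squared distance of $x$ falls by $(x_i-\mu_i)^2$. At most one integer is at distance less than $1/2$ from $\mu_i$, so the fall is at least $1/4$ with probability at least $q_i$. By (7), the average cost falls by at least $1/(4J)=2\eta$.

Now round the coordinates of these vectors toward zero, to multiples of $1/M$. Each vector becomes a grid center and moves by at most $\sqrt{2r/M}\le\eta/R$. This adds at most $\eta$ to the average cost, and the surcharge adds another $\eta$.

*Case 2: all $q_i\le R/J$.* Each coordinate in the support of $s$ is nonzero in $x$ with probability at least $1/2$, so this support has size at most $2r$. Since $2rR/J<1$, some point agrees with $s$ on its whole support. Thus $s$ is a core of an input point. In particular $\|s\|_1\le r$, every $x$ differs from $s$ in at most $R$ coordinates, and $\sum_iq_i\le R$.

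Put $u=x-s$ and $\nu=\mu-s$. We claim that
$$\|u\|^z-\|u-\nu\|^z\le2|\langle u,\nu\rangle|-\|\nu\|^2/R .$$
This is immediate if $z=2$ or $u=0$. Otherwise the left side equals $2\langle u,\nu\rangle-\|\nu\|^2$ divided by $\|u\|+\|u-\nu\|$, and this divisor lies in $[1,R]$. Since $|u_i|\le\sqrt R$, averaging gives
$$\mathbb E\|x-s\|^z-\mathbb E\|x-\mu\|^z\le\sum_i\Bigl(2\sqrt R\,q_i|\nu_i|-\frac{\nu_i^2}R\Bigr)\le R^2\sum_iq_i^2. \tag{8}$$

Let $T_0$ consist of the $J$ coordinates with the largest $q_i$, or of all coordinates if $d<J$. Put $\sigma=\sum_{i\in T_0}q_i$. Then $q_i\le R/J$ on $T_0$ and $q_i\le\sigma/J$ outside it, so $\sum_iq_i^2\le2R\sigma/J$.

Let $T=T_0\cup\operatorname{supp}(s)$, and let $\rho$ be the probability that $x$ differs from $s$ somewhere on $T$. Then $\sigma\le R\rho$. The right side of (8) is therefore at most $2R^4\rho/J=\rho/(2R)$.

Open $s$, together with all vectors obtained from $s$ by resetting one coordinate in $T$ to an integer in $[-r,r]$. The latter are at most $B$ grid centers. A point that agrees with $s$ on $T$ has $s$ as a core, and uses it. Every other point uses a grid center that corrects one coordinate of $s$. By (7), such a point saves at least $1/R-\eta\ge1/(2R)$ after the surcharge. The average saving is at least $\rho/(2R)$, which makes up for the loss (8). ∎

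### 6.2 Rounding without Loss

Consider the following linear program in nonnegative variables. Here $g$ ranges over the grid centers and $s$ over the cores of input points. The variable $a_{xs}$ exists only when $s$ is a core of $x$.
$$\begin{aligned}\text{minimize}\quad&\sum_{x,s}a_{xs}\|x-s\|^z+\sum_{x,g}a'_{xg}\bigl(\|x-g\|^z+\eta\bigr)\\ \text{subject to}\quad&\sum_sa_{xs}+\sum_ga'_{xg}=1,\qquad a_{xs}\le y_s,\qquad a'_{xg}\le w_g,\\ &\sum_sy_s=k,\qquad\sum_gw_g=Bk.\end{aligned}$$
It has polynomial size for fixed $r$. By Lemma 10, its value is at most $OPT(\mathcal X,k)$.

Let $f=\binom r{\lfloor r/2\rfloor}$ and $h=\lceil2\ln(R^2/\eta)\rceil$. We round a feasible solution in two steps.

1. Open every core $s$ with $y_s\ge(1-2/R)/f$.
2. Open $h(B+1)k$ independent samples from the distribution $(y+w)/((B+1)k)$.

**Lemma 11.** *The expected cost of each point after rounding is at most its contribution to the objective.*

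*Proof.* Fix $x$. Let $Z$ be its cost, without surcharge, at a center drawn according to its fractional assignment, and let $G(\tau)=\Pr[Z\le\tau]$. Let $Z^*\le R$ be its cost after rounding. Step 2 ensures that $\Pr[Z^*>\tau]\le e^{-hG(\tau)}$. Since $h\ge4$,
$$e^{-hG}\le(1-G)^2\qquad\text{whenever }0\le G\le1/2. \tag{9}$$

*Case 1: the cores of $x$ of some one norm carry assignment mass at least $1-2/R$.* Their supports form an antichain in a set of size at most $r$. By Sperner's theorem there are at most $f$ of them, so Step 1 opens one. They all have the same cost $\tau_0$, and hence $Z^*\le\tau_0$. For $\tau<\tau_0$ we have $G(\tau)\le2/R$, so (9) gives $\Pr[Z^*>\tau]\le\Pr[Z>\tau]$. Therefore $\mathbb EZ^*\le\mathbb EZ$.

*Case 2: no norm carries that much mass.* Let $Z'$ be an independent copy of $Z$. By (9),
$$\mathbb EZ^*\le\int_0^R(1-G(\tau))^2\,d\tau+Re^{-h/2}\le\mathbb EZ-\tfrac12\mathbb E|Z-Z'|+\frac\eta R .$$
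If grid centers carry mass at least $1/R$, the surcharge pays for the last term. Otherwise cores carry mass greater than $1-1/R$. Two independent draws are then cores of different norms with probability at least $(1-1/R)/R\ge1/(2R)$. By (7), their costs differ by at least $1/R$. Thus $\frac12\mathbb E|Z-Z'|\ge1/(4R^2)\ge\eta/R$. ∎

*Proof of Theorem 3.* Solve the linear program, and fix the samples of Step 2 one at a time by the method of conditional expectations. For $z=1$ the costs involve square roots. We approximate them with polynomially many bits, so that the final cost is at most $OPT(\mathcal X,k)+M^{-2}$.

All points and centers lie in $\frac1M\mathbb Z^d$. So if the cost is positive, some point pays at least $M^{-2}$. Opening that point brings the cost down to at most $OPT(\mathcal X,k)$. The number of centers is at most $\beta(r)k$, where
$$\beta(r)=\frac f{1-2/R}+h(B+1)+1=(1+o(1))\binom r{\lfloor r/2\rfloor}.\qquad∎$$

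## 7 Conclusion

On linear $r$-uniform hypergraph instances, $k$-median and $k$-means have the same bi-criteria threshold, namely $r$. Below it there is no approximation scheme under the stated assumptions, while $rk+1$ centers already match the optimum. A finite threshold also exists for integer point sets of each bounded diameter, although we do not claim that the constant in Theorem 3 is optimal.

We do not know whether the last center in Theorem 1 can be removed without any loss. Also, the only distances in a linear $r$-uniform instance are $\sqrt{2r-2}$ and $\sqrt{2r}$. It remains to decide whether the threshold is still $r$ for arbitrary Euclidean point sets with these two distances.
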